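# Less than the sum of its time steps: Root-sum-square margins for robust MPC with matched disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsi et al. proposed to design robust model predictive control (MPC) by enforcing recursive feasibility over one time step, instead of accumulating disturbances along the horizon. This paper bounds how much can be gained in this way. It considers controllable linear systems with $n$ states, $n_u$ inputs and $p$ symmetric two-sided constraints. The disturbances are bounded in Euclidean norm, enter with the input, and do not exceed its range. Let $\sigma_\ast$ be the best achievable $\mathcal H_2$ norm of the worst constraint row. With horizon one and a suitable terminal polytope, strong recursive feasibility can always be achieved for disturbances of norm $1/(10\sigma_\ast\sqrt{\ln 8p})$, whatever the dimensions and time constants. No controller tolerates more than $\sqrt{n_u+1}/\sigma_\ast$, and the logarithm cannot be removed. For one input, designs certified by an affine candidate solution, including those of Parsi et al., tolerate no more than classical constraint tightening. They lose a factor of at most $\sqrt{2en}$, and at least $\sqrt n/62$ on an explicit family of systems.

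## I. INTRODUCTION

Robust model predictive control (MPC) must keep a system inside its constraints for every disturbance in a bounded set. A common method is constraint tightening [2], [3]. A nominal trajectory is optimized, and each constraint is moved inward by the *sum* of the worst-case effects of all earlier disturbances. Stochastic MPC [4] can use smaller margins because independent disturbances partly cancel, but it accepts occasional violations.

Parsi, Bartos, Srivastava, Gros and Smith [1] argue that accumulating disturbances along the horizon is a source of conservatism, since recursive feasibility involves only one time step. They give an exact condition for strong recursive feasibility [1, Theorem 2]. For design, they replace it by a sufficient condition in which the next solution is an affine function of the current solution and the disturbance [1, Theorem 3]. The benefit is demonstrated numerically. This leaves open how large the benefit of a one-step design can be, and how much of it the sufficient condition retains.

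This paper studies both questions for matched disturbances, that is, disturbances which add to the input. The main finding is that the sum can be replaced by a root-sum-square, up to a factor depending only on the number of constraints. Margins of the size used for Gaussian noise thus suffice for a worst-case guarantee over infinite time.

It is known that a robust control invariant set yields a recursively feasible MPC [5], [6]. Such sets can be approached by set iterations [7], although even verifying control invariance is coNP-complete [8]. For linear controllers, the best disturbance rejection is the value of an $\ell_1$ problem [9]. Particular examples show that nonlinear feedback can do better [10], [11], and growing gaps are known for two-stage problems with high-dimensional uncertainty [12]. To my knowledge, no earlier work gives a dimension-free $\mathcal H_2$ condition for robust invariance under state and input constraints. Nor have I found a growing gap with one input and one disturbance.

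The proofs draw on two other fields. Banaszczyk's vector balancing theorem [13] uses a set operation that resembles one step of robust control. It requires Gaussian measure at least $1/2$, whereas the measure of the admissible trajectories decays with time. Guo, Fang and Lu [14] recently obtained a dimension-free invariant for that operation, which acts along one direction at a time. Here, sets of exponentially small measure are used instead, as in partial coloring [15], and are then averaged over time. This handles all disturbance channels simultaneously. The $\sqrt n$ estimates adapt techniques developed for Schäffer's problem on norms of inverse matrices [16]–[19].

The paper makes three contributions.

1. Strong recursive feasibility is derived from the probability that a linear loop driven by Gaussian noise satisfies the constraints. This gives the root-sum-square bound (Theorem 1, Corollary 1).
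2. For a fixed number of inputs, no controller improves on this bound by more than $O(\sqrt{\ln 8p})$, and the logarithm is necessary (Theorem 2, Proposition 1).
3. For one input, the worst-case loss caused by affine candidates has order $\sqrt n$ (Corollary 2, Theorem 4). In the example, input tightenings with a terminal equality constraint suffer the same loss even under the exact condition.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its closed unit ball in $\mathbb R^{n_u}$. Sums of sets are Minkowski sums. A set $Q$ is symmetric if $Q=-Q$. The standard Gaussian measure in any dimension is $\gamma$, and $\mathbb R^0$ is a point of measure one. A gain $K$ is stabilizing if $A_K:=A+BK$ is Schur stable.

## II. PROBLEM FORMULATION

Consider the system
$$
x_{k+1}=Ax_k+B(u_k+w_k),\qquad w_k\in\omega\mathbb B, \tag{1}
$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, and $(A,B)$ is controllable. These are the dynamics of [1] with $B_w=B$ and no model perturbation. The constraint set is a compact polytope
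$$
\mathcal C=\{z=(x,u)\mid |c_iz|\le1,\ i=1,\dots,p\},\qquad c_i=[f_i\ \ g_i]. \tag{2}
$$
Write it as $Fx+Gu\le\mathbf 1$. At the state $x$, the MPC minimizes a continuous cost subject to
$$
\begin{aligned}
&\hat x_0=x,\qquad \hat x_{l+1}=A\hat x_l+B\hat u_l,\qquad \hat x_N\in\mathcal X_f,\\
&F\hat x_l+G\hat u_l\le\mathbf 1-t_l,\qquad l=0,\dots,N-1,
\end{aligned}\tag{3}
$$
and applies $\hat u_0$.

A *design* is a choice of the cost, the horizon $N\ge1$, the terminal polytope $\mathcal X_f$ and the tightenings $t_l$. As in [1], $t_0\ge0$ is required, while the other tightenings may have either sign. The polytope $\mathbb P_0$ of feasible vectors $\mathbf s=(x,\hat u_0,\dots,\hat u_{N-1})$ must be nonempty. A terminal set is *control invariant* if every $x\in\mathcal X_f$ admits $u$ with $(x,u)\in\mathcal C$ and $Ax+Bu\in\mathcal X_f$.

**Definition 1.** A design is *recursively feasible* (RF) if, from every feasible state, the applied input leads to a feasible state for all $w\in\omega\mathbb B$. It is *strongly recursively feasible* (SRF) if this holds for every feasible $\hat u_0$. It has an *affine certificate* if some affine map sends each $(\mathbf s,w)\in\mathbb P_0\times\omega\mathbb B$ to a point of $\mathbb P_0$ with state component $Ax+B(\hat u_0+w)$.

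Designs satisfying [1, Theorem 3] have an affine certificate. Let $\bar\omega=1/\max_i\|g_i\|$ be the radius of the largest ball of inputs admissible at $x=0$. Denote by
$$
\omega_{\rm aff}\le\omega_{\rm SRF}\le\omega_{\rm RF}
$$
the suprema of the values $\omega\le\bar\omega$ for which a design with the respective property exists.

For a stabilizing $K$, let $h_{i,l}(K)=(f_i+g_iK)A_K^lB$. Classical tightening moves row $i$ by the partial sums of $\omega\sum_l\|h_{i,l}(K)\|$. Its root-sum-square counterpart is
$$
\sigma(K)=\max_i\Big(\|g_i\|^2+\sum_{l\ge0}\|h_{i,l}(K)\|^2\Big)^{1/2},\qquad \sigma_\ast=\inf_K\sigma(K). \tag{4}
$$
The $i$th term is the $\mathcal H_2$ norm from $w$ to $c_i(x,u+w)$ under $u=Kx$. Note that $\sigma_\ast\ge1/\bar\omega$.

## III. SUFFICIENT CONDITIONS FOR SRF USING GAUSSIAN MEASURE

In this section, a terminal set is constructed from the trajectories of a linear loop driven by Gaussian noise. Four known facts are used.

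- **(F1)** For closed symmetric convex sets, $\gamma(Q_1\cap\dots\cap Q_H)\ge\prod_k\gamma(Q_k)$ [20].
- **(F2)** If $Y,Y'$ are independent centered Gaussian vectors and $Q$ is closed, symmetric and convex, then $\Pr(Y+Y'\in Q)\le\Pr(Y\in Q)$ [21].
- **(F3)** Marginals of log-concave functions are log-concave [22].
- **(F4)** A real random variable $Y$ with a log-concave density satisfies $\Pr(Y\ge\mathbb EY)\ge1/e$ [23].

**Lemma 1.** *A compact convex set $Q\subset\mathbb R^{n_u}$ with $\gamma(Q)\ge\lambda>0$ contains a ball of radius $\lambda\sqrt{2\pi}/e$.*

*Proof.* Let $Y$ be a standard Gaussian vector conditioned on $Q$, and let $r=\mathbb EY$. For a unit vector $v$, the density of $v^\top Y$ is log-concave by (F3), and it is at most $1/(\lambda\sqrt{2\pi})$. Hence (F4) gives
$$
\frac1e\le\frac{\max_{y\in Q}v^\top(y-r)}{\lambda\sqrt{2\pi}} .
$$
This holds for every $v$, so $Q$ contains the stated ball around $r$. ∎

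The next lemma finds room for a disturbance at every time step inside a set of sequences. Only the average amount of room is controlled.

**Lemma 2.** *Let $D_H\subset(\mathbb R^{n_u})^H$ be compact, convex and symmetric, with $\gamma(D_H)\ge\alpha^H$ for some $\alpha>0$. Then there are nonempty compact convex symmetric sets $D_k\subset(\mathbb R^{n_u})^k$ and radii $\rho_k>0$, for $0\le k<H$, such that*
$$
\forall y\in D_k\ \ \exists r:\quad \{y\}\times(r+\rho_k\mathbb B)\subseteq D_{k+1}, \tag{5}
$$
*and $\bar\rho:=\frac1H\sum_k\rho_k\ge0.23\,\alpha^2$.*

*Proof.* The sets are defined backward in $k$. Suppose that $D_{k+1}$ has measure $\mu_{k+1}>0$, and let
$$
\psi(y)=\gamma\{d\mid (y,d)\in D_{k+1}\}.
$$
This function is even and has bounded support. It is log-concave by (F3) and upper semicontinuous by Fatou's lemma. Moreover,
$$
\int_0^1\gamma\{\psi\ge\lambda\}\,d\lambda=\mu_{k+1}=\int_0^1\frac{\mu_{k+1}}{2\sqrt\lambda}\,d\lambda .
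$$
Thus, for some $\lambda_k\in(0,1]$, the set $D_k=\{\psi\ge\lambda_k\}$ has measure
$$
\mu_k\ge\frac{\mu_{k+1}}{2\sqrt{\lambda_k}}>0 .
$$
It is compact, convex and symmetric. Lemma 1 gives (5) with $\rho_k=\lambda_k\sqrt{2\pi}/e$.

Since $\mu_0=1$, multiplying these inequalities gives $\prod_k2\sqrt{\lambda_k}\ge\alpha^H$. The geometric mean of the $\lambda_k$ is therefore at least $\alpha^2/4$, and so is their arithmetic mean. Finally, $\sqrt{2\pi}/(4e)>0.23$. ∎

**Theorem 1.** *Let $K$ be stabilizing, let $\Sigma_K=\sum_{l\ge0}A_K^lBB^\top(A_K^l)^\top$, and let $\kappa>0$. For independent $X\sim\mathcal N(0,\kappa^2\Sigma_K)$ and $\xi\sim\mathcal N(0,\kappa^2I)$, define*
$$
\alpha=\Pr\big((X,\,KX+\xi)\in\mathcal C\big).
$$
*Then there is a control invariant polytope $\mathcal X_f$ such that (3), with $N=1$ and $t_0=0$, is SRF for*
$$
\omega=\kappa\alpha^2/5 .
$$
*The origin is an interior point of the set of feasible states.*

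*Proof.* Lemma 2 provides a controller for a finite time and for unequal disturbance bounds. Averaging over the starting time equalizes the bounds, and a small contractive set absorbs the remaining error. By scaling $\mathcal C$, assume $\kappa=1$.

*Admissible sequences:* Fix $H\ge1$. For $d=(d_0,\dots,d_{H-1})$, set
$$
x_0=0,\qquad x_{k+1}=A_Kx_k+Bd_k,\qquad z_k=(x_k,Kx_k+d_k).
$$
Let $D_H$ consist of all $d$ with $z_0,\dots,z_{H-1}\in\mathcal C$. This set is compact, convex and symmetric. If $d$ is standard Gaussian, then $(X,KX+\xi)$ has the law of $z_k$ plus an independent centered Gaussian vector. Thus (F2) gives $\Pr(z_k\in\mathcal C)\ge\alpha$, and (F1) gives $\gamma(D_H)\ge\alpha^H$.

Apply Lemma 2, and define the compact convex symmetric sets $X_k=\{x_k(y)\mid y\in D_k\}$. Then $X_0=\{0\}$ and $X_H\subseteq[A\ B]\mathcal C$. For $k<H$ and $x=x_k(y)\in X_k$, take $r$ from (5) and put $u=Kx+r$. Repeated use of (5) extends $(y,r)$ to an element of $D_H$. Consequently,
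$$
(x,u)\in\mathcal C,\qquad Ax+Bu+\rho_kB\mathbb B\subseteq X_{k+1}. \tag{6}
$$

*Averaging:* Let $\bar X=\frac1H\sum_{k=0}^{H-1}X_k$. Write $x\in\bar X$ as an average of points of the $X_k$, and average the corresponding inputs in (6). Since $\mathcal C$ is convex and $X_0=\{0\}$, the resulting $u$ satisfies
$$
(x,u)\in\mathcal C,\qquad Ax+Bu+\bar\rho B\mathbb B\subseteq\frac1H\sum_{k=1}^HX_k=\bar X+\frac1HX_H. \tag{7}
$$

*Exact invariance:* Choose a symmetric polytope $\Omega$, with the origin in its interior, such that $A_K\Omega\subseteq\beta\Omega$ for some $\beta\in(0,1)$ and $(x,Kx)\in\mathcal C$ on $\Omega$. A close polytopic approximation of a small Lyapunov ellipsoid has these properties. Let $\delta=(1-\beta)/20$, and take $H$ so large that $[A\ B]\mathcal C\subseteq H\delta\Omega$. Choose a symmetric polytope $X'$ with $X'\subseteq\bar X\subseteq X'+\delta\Omega$, and set
$$
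\mathcal X=0.9X'+0.1\Omega .
$$
For $x=0.9x'+0.1x''\in\mathcal X$, use $u=0.9u'+0.1Kx''$, where $u'$ is given by (7) at $x'$. Then $(x,u)\in\mathcal C$. Since $\omega\le0.9\bar\rho$,
$$
Ax+Bu+\omega B\mathbb B\subseteq0.9X'+(2\delta+0.1\beta)\Omega=\mathcal X .
$$

Finally, let $\mathcal X_f=\{y\mid y+\omega B\mathbb B\subseteq\mathcal X\}$, which is a polytope contained in $\mathcal X$. Every state in $\mathcal X$ is feasible for (3), so $\mathcal X_f$ is control invariant. Every feasible input puts the next state in $\mathcal X$, which proves SRF. ∎

**Corollary 1.** *Every system (1)–(2) satisfies*
$$
\omega_{\rm SRF}\ge\frac1{10\,\sigma_\ast\sqrt{\ln 8p}} .
$$

*Proof.* Take $\kappa=1/(\sigma(K)\sqrt{2\ln8p})$. Each $c_i(X,KX+\xi)$ is centered Gaussian with variance at most $1/(2\ln8p)$. Its modulus exceeds one with probability at most $1/(8p)$, so $\alpha\ge7/8$. Apply Theorem 1, note that $(7/8)^2/(5\sqrt2)>1/10$, and optimize over $K$. ∎

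**Remark 1.** Some matching assumption is needed. An uncontrolled mode $x_{k+1}=ax_k+w_k$ with $0<a<1$ has peak gain $1/(1-a)$ but $\mathcal H_2$ norm $1/\sqrt{1-a^2}$.

## IV. NECESSARY CONDITIONS FOR RECURSIVE FEASIBILITY

This section limits any further improvement of Corollary 1. The first proof is the standard covariance argument of linear quadratic control. It applies to every causal controller that satisfies the constraints.

**Theorem 2.** *Every system (1)–(2) satisfies $\omega_{\rm RF}\le\sqrt{n_u+1}/\sigma_\ast$.*

*Proof.* Let a design be RF for $0<\omega\le\bar\omega$. Start at a feasible state, and draw the $w_k$ independently and uniformly from the $2n_u$ signed coordinate vectors of length $\omega$. Since $t_0\ge0$, all $z_k=(x_k,u_k)$ lie in $\mathcal C$.

The time averages of $\mathbb Ez_kz_k^\top$ are bounded, so they have a limit point $Z\succeq0$. Denote its state block by $P$ and its input-state block by $U$. Then
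$$
P=[A\ B]Z[A\ B]^\top+\frac{\omega^2}{n_u}BB^\top,\qquad c_iZc_i^\top\le1 .
$$
By this equation, $\ker P$ is annihilated by $B^\top$ and is invariant under $A^\top$. Controllability gives $P\succ0$.

With $K=UP^{-1}$, a Schur complement shows that $Z\succeq\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top$. Hence
$$
P\succeq A_KPA_K^\top+\frac{\omega^2}{n_u}BB^\top .
$$
Testing this inequality on the left eigenvectors of $A_K$, none of which annihilates $B$, shows that $K$ is stabilizing. Iterating it gives $P\succeq\omega^2\Sigma_K/n_u$. Therefore $\omega^2\sum_l\|h_{i,l}(K)\|^2\le n_u$ for every $i$. Adding $\omega^2\|g_i\|^2\le1$ proves the claim. ∎

**Proposition 1.** *There are single-input systems with arbitrarily large $p$ for which $\omega_{\rm RF}\le1/(\sigma_\ast\sqrt{\log_2p})$.*

*Proof.* Let the state store the last $n$ values of $u+w$. Impose $\|x\|_1\le1$ and $|u|\le1$, so that $p=2^{n-1}+1\le2^n$. The gain $K=0$ gives $\sigma_\ast\le\sqrt n$. A disturbance can always achieve $|u_k+w_k|\ge\omega$, and then $\|x_n\|_1\ge n\omega$. Thus $\omega_{\rm RF}\le1/n$, which implies the claim. ∎

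## V. LIMITS OF AFFINE CERTIFICATES

From here on, $n_u=1$.

### A. Reduction to classical tightening

Define
$$
\tau_\ast=\inf\ \max_i\sum_{l\ge0}|c_iz_l|,
$$
where the infimum is over sequences $z_l=(y_l,v_l)$ with $y_0=B$ and $y_{l+1}=Ay_l+Bv_l$. This is the value of the linear $\ell_1$ problem [9].

**Theorem 3.** *A design with an affine certificate satisfies $\omega\tau_\ast\le1$. Conversely, if $\omega\tau_\ast<1$, then a classical tightening with $\mathcal X_f=\{0\}$ has an affine certificate.*

*Proof.* Write the certificate as $\mathbf s^+=\Phi\mathbf s+\Gamma w+\mathbf c$, and let $z_l$ be the $(x,\hat u_0)$ component of $\Phi^l\Gamma$. Iterating the certificate from a point of $\mathbb P_0$ produces trajectories of (1) inside $\mathcal C$.

Comparing the disturbances $(\omega,0,0,\dots)$ and $(0,0,\dots)$ shows that $(z_l)$ is admissible in the definition of $\tau_\ast$. Comparing an arbitrary disturbance sequence with its negative gives
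$$
\Big|\sum_{l<k}c_iz_l\,w_{k-1-l}\Big|\le1 .
$$
Maximizing over the disturbances and letting $k\to\infty$ yields $\omega\tau_\ast\le1$.

The converse is the construction of [2], [3]. Choose a sequence with $\omega\max_i\sum_l|c_iz_l|<1$. It tends to zero because $\mathcal C$ is compact. By controllability, its tail can be changed so that $z_l=0$ for all $l\ge N$, for some $N$, while the inequality is preserved.

Tighten both sides of row $i$ at stage $l$ by $\omega\sum_{j<l}|c_iz_j|$. The zero trajectory is feasible. Extend any feasible prediction by zeros, and use the candidate $(\hat x_{l+1},\hat u_{l+1})+z_lw$ at stage $l$. It satisfies the dynamics and the terminal constraint, and the triangle inequality gives the tightened constraints. ∎

Thus, for (1), the design condition of [1] does not increase the largest tolerable disturbance. To bound the resulting loss, the closed-loop poles are moved slightly inward. The same dilation and Cauchy–Schwarz argument is used for Schäffer's inequality; see [19, Section 5].

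**Lemma 3.** *Let $K$ be stabilizing and $r=\sqrt{1+1/n}$. There is a gain $K'$ such that $A_{K'}$ has spectral radius below $r^{-2}$ and*
$$
g_i^2+\sum_{l\ge0}r^{2l+2}h_{i,l}(K')^2\le e\,\sigma(K)^2\quad\text{for all }i. \tag{8}
$$

*Proof.* Fix $i$. For any stabilizing gain $L$, a column operation and a Schur complement give
$$
G_L(\zeta):=g_i+\sum_{l\ge0}h_{i,l}(L)\zeta^{l+1}=\frac{\nu(\zeta)}{\det(I-\zeta A_L)},\quad
\nu(\zeta)=\det\begin{bmatrix}I-\zeta A&-\zeta B\\ f_i&g_i\end{bmatrix}. \tag{9}
$$
The real polynomial $\nu$ has degree at most $n$ and does not depend on $L$. Put $\tilde\nu(\zeta)=\zeta^n\nu(1/\zeta)$ and $\varphi(\zeta)=\det(I-\zeta A_K)$.

Choose $K'$ so that the eigenvalues of $A_{K'}$ are those of $A_K$ divided by $r^2$. On the unit circle,
$$
|G_{K'}(r\zeta)|=r^n\,|(\tilde\nu/\varphi)(\zeta/r)|,\qquad |(\tilde\nu/\varphi)(\zeta)|=|G_K(\zeta)| .
$$
The function $\tilde\nu/\varphi$ is analytic on the closed unit disc. Its mean square on the circle of radius $1/r$ is therefore at most that on the unit circle. Parseval's identity and $r^{2n}\le e$ give (8). ∎

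**Corollary 2.** *Every single-input system (1)–(2) satisfies $\omega_{\rm RF}\le\sqrt{2en}\;\omega_{\rm aff}$.*

*Proof.* Since $\sum_{l\ge0}r^{-2l-2}=n$, Cauchy–Schwarz and (8) give $\tau_\ast\le\sqrt{en}\,\sigma_\ast$. By Theorem 3,
$$
\omega_{\rm aff}=\min\{\bar\omega,1/\tau_\ast\}\ge\frac1{\sqrt{en}\,\sigma_\ast}.
$$
Now apply Theorem 2. ∎

### B. An explicit terminal set

Theorem 1 gives no bound on the number of facets of $\mathcal X_f$. If $n$ is allowed inside the logarithm, an explicit convex set can be used instead. It is based on Spencer's hyperbolic cosine potential [24].

**Proposition 2.** *Let $n_u=1$, let $K$ be stabilizing, and put $\Lambda=\ln(64p(n+1)^3)$. For $\omega=1/(7\sigma(K)\sqrt\Lambda)$, problem (3) with $N=1$ and $t_0=0$ is SRF for a convex terminal set described by $2p$ quadratic inequalities and two sums of $O(pn\ln(n+1))$ hyperbolic cosines.*

*Proof.* Take $K'$ and $r$ from Lemma 3, and write $h_{i,l}=h_{i,l}(K')$. Set $\varepsilon=\sqrt e\,\sigma(K)\omega$ and $\theta=\sqrt{\Lambda/2}/\varepsilon$. Let $H$ be the least integer with $r^H\ge4(n+1)$. Define
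$$
y_{i,l}(x)=(f_i+g_iK')A_{K'}^lx,\qquad \|x\|_i^2=\sum_{l\ge0}r^{2l}y_{i,l}(x)^2 .
$$
With weights $b_{i,0}=1$ and $b_{i,l+1}=r^2b_{i,l}\cosh(2\theta\omega h_{i,l})$, let
$$
\Psi(x)=\sum_i\sum_{l<H}b_{i,l}\cosh(\theta y_{i,l}(x)),\qquad J=\cosh(\theta\varepsilon)\sum_ib_{i,H}.
$$
Let $\mathcal X$ be the convex set on which $\Psi(x)\le nJ$ and $\|x\|_i\le4(n+1)\varepsilon$ for all $i$. It contains the origin, because $b_{i,l}\le r^{-2(H-l)}b_{i,H}$.

For $x\in\mathcal X$, use $u=K'x+\tilde u$ with $|\tilde u|\le\omega$, and put $d=\tilde u+w$. By (8), $\|x^+\|_i\le\|x\|_i/r+2\varepsilon$. Since $1-1/r\ge1/(2n+2)$, the quadratic bounds are preserved. They also give $|y_{i,H}(x)|\le\varepsilon$.

Next, $y_{i,l}(x^+)=y_{i,l+1}(x)+h_{i,l}d$. Bounding the convex function $d\mapsto\Psi(x^+)$ by its chord on $[-2\omega,2\omega]$ gives
$$
\Psi(x^+)\le r^{-2}(\Psi(x)+J)+\chi(x)d\le nJ+\chi(x)d,
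$$
where $\chi(x)$ is the slope of the chord. The choice $\tilde u=-\omega\operatorname{sign}\chi(x)$ makes $\chi(x)d\le0$ for all $|w|\le\omega$. Hence $x^+\in\mathcal X$.

Finally, $r^{2H}\le32(n+1)^2$ and $\cosh s\le e^{s^2/2}$ imply
$$
e^{\theta|y_{i,0}(x)|}\le2nJ\le\exp(\Lambda+2\theta^2\varepsilon^2+\theta\varepsilon).
$$
Together with $|g_i\tilde u|\le\varepsilon$, this yields $|c_i(x,u)|\le\varepsilon(2\sqrt{2\Lambda}+2)\le1$. Take $\mathcal X_f=\{y\mid y\pm\omega B\in\mathcal X\}$, and conclude as in Theorem 1. ∎

### C. Discussion

*1) Longer horizons:* The terminal sets above can be used with any horizon by imposing them on $\hat x_1$ instead of $\hat x_N$, as in [6]. For polytopes, this belongs to the more general formulation suggested in [1, Section VI]. The next section shows that the position of the constraint matters.

*2) Model perturbations:* Theorem 1 allows $w_k$ to depend on the state and input. It therefore also covers the linear fractional perturbations of [1] when they enter through $B$ and the combined matched signal has norm at most $\omega$ on $\mathcal C$.

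## VI. ILLUSTRATIVE EXAMPLE

This section shows that Corollary 2 has the correct order. The system has eigenvalues with small power sums, an idea used for Schäffer's problem by Bourgain (see [17]) and Queffélec [18]. Difference sets are a known source of such numbers [25]. One slower mode is added here to handle arbitrary tightenings.

Let $q\ge37$ be prime, and put $m=q+1$ and $M=q^2+q+1$. By Singer's theorem [26], there are integers $\delta_1,\dots,\delta_m$ whose differences represent every nonzero residue modulo $M$ exactly once. Define
$$
\zeta_j=\exp\big(2\pi\mathrm i(\delta_j+\tfrac14)/M\big),\qquad \eta=e^{-1/(4m)} .
$$
Identify $\mathbb C^m\times\mathbb R$ with $\mathbb R^n$, where $n=2q+3$. Let
$$
S=\operatorname{diag}(\eta^2\zeta_1,\dots,\eta^2\zeta_m,\eta),\qquad A=S^{-1},\qquad B=(1,\dots,1)^\top. \tag{10}
$$
The input is real, with $|u|\le1$. Each real state coordinate is bounded in magnitude by $R$.

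The shift by $1/4$ makes the $\zeta_j$ and their conjugates distinct, so $(A,B)$ is controllable. Also, $|\det A|=e^{1+1/(4m)}<2.74$.

**Theorem 4.** *For each prime $q\ge37$ and all sufficiently large $R$, the system (10) has the following properties.*

*(a) A design with $N=1$ and a control invariant terminal polytope is SRF for $\omega=1/31$.*

*(b) Every design with an affine certificate has $\omega\le2/\sqrt n$.*

*(c) Let the state bounds be omitted from (3). Suppose that $\mathcal X_f=\{0\}$, or that $\mathcal X_f$ is control invariant and $N\ge5n\ln n$. Then RF implies $\omega\le2/\sqrt n$, for every cost and all input tightenings.*

*Proof.* To prove (a), let $K$ place the closed-loop poles at $1/\bar\lambda$ for the eigenvalues $\lambda$ of $A$. For the input row, (9) then has constant modulus $|\det A|$ on the unit circle. With $\kappa=1/(2|\det A|)$, the variable $KX+\xi$ has standard deviation $1/2$. It lies in $[-1,1]$ with probability above $0.95$, so $\alpha\ge0.95$ for large $R$. Theorem 1 gives $\omega\ge0.95^2/27.4>1/31$.

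For the other parts, define the seminorm
$$
|x|_\ast=\Big|\sum_{j\le m}x_j\Big|+|x_{m+1}|,\qquad a_k=|S^kB|_\ast .
$$
Expanding the square and using the difference property shows that $|\sum_j\zeta_j^k|$ equals $m$ if $M$ divides $k$, and $\sqrt q$ otherwise. It follows that
$$
a_0=q+2,\qquad \sqrt q+1\ge a_1\ge a_2\ge\cdots. \tag{11}
$$
Monotonicity needs checking only when $k$ is a positive multiple of $M$. In that case,
$$
a_{k-1}-a_k\ge\eta^{k-1}-\eta^k-m\eta^{2k}\ge\eta^k\Big(\frac1{4m}-m\eta^M\Big)\ge0,
$$
because $M/(4m)\ge(m-1)/4\ge\ln(4m^2)$ for $m\ge38$. Since $n\ge77$, (11) also gives
$$
\frac{a_1+1}{a_0}\le\frac{\sqrt q+2}{q+2}\le\frac2{\sqrt n}. \tag{12}
$$

To prove (b), consider a sequence of finite cost in the definition of $\tau_\ast$. It is bounded, so $B=-\sum_lS^{l+1}Bv_l$. By (11), $a_0\le a_1\sum_l|v_l|$. Thus $\tau_\ast\ge a_0/a_1$, and Theorem 3 and (12) apply.

To prove (c), let $U_l$ be the tightened input interval at stage $l$. Let $\ell_l\ge0$ be its half-length, so that $\ell_0\le1$. The admissible values of $\hat x_1$ and the feasible states form, respectively, the sets
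$$
T=S^{N-1}\mathcal X_f-\sum_{l=1}^{N-1}S^lBU_l,\qquad \mathcal F=S(T-BU_0).
$$
Let $y$ be the upper endpoint of a chord of $T$ in the direction $B$. At the state $S(y-B\min U_0)$, the only feasible input is $\min U_0$. Hence RF gives $y+\omega[-B,B]\subseteq\mathcal F$, whatever the cost. The same argument with $\max U_0$ applies to lower endpoints. By convexity,
$$
T+\omega[-B,B]\subseteq\mathcal F. \tag{13}
$$

For a nonempty compact convex set $Q$, define the width
$$
W(Q)=\frac14\int_0^{2\pi}\max_{x\in Q}\operatorname{Re}\Big(e^{\mathrm i\vartheta}\sum_{j\le m}x_j\Big)d\vartheta+\frac12\Big(\max_Qx_{m+1}-\min_Qx_{m+1}\Big).
$$
It is nonnegative, monotone, translation invariant and additive under Minkowski sums. It satisfies $W([-x,x])=|x|_\ast$. Applying it to (13) and using (11) gives
$$
\omega a_0\le\ell_0a_1+\sum_{l=1}^{N-1}\ell_l(a_{l+1}-a_l)+W(S^N\mathcal X_f)\le a_1+W(S^N\mathcal X_f).
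$$

The last term vanishes if $\mathcal X_f=\{0\}$. If $\mathcal X_f$ is control invariant, each of its points starts a bounded nominal trajectory, and so equals $-\sum_kS^{k+1}Bu_k$ with $|u_k|\le1$. Its coordinates therefore have modulus at most $\sum_{k\ge1}\eta^k\le4m$. Consequently,
$$
W(S^N\mathcal X_f)\le\Big(\frac{\pi m}2+1\Big)4m\,\eta^N\le8m^2\eta^N\le1,
$$
since $N\ge5n\ln n\ge4m\ln(8m^2)$. In both cases, (12) completes the proof. ∎

Parts (a) and (b) give $\omega_{\rm SRF}/\omega_{\rm aff}\ge\sqrt n/62$. The design in (a) stays SRF when the state bounds are omitted. By (c), moving its terminal set to the end of a long horizon reduces the tolerance to $O(n^{-1/2})$, and no input tightening repairs this. The constants have not been optimized, and they give a separation only for large $n$.

## VII. CONCLUSIONS

For matched disturbances within the input range and symmetric polytopic constraints, one-step design can replace the sum of disturbance effects by their root-sum-square, up to a factor $O(\sqrt{\ln8p})$. For a fixed number of inputs, no controller improves on the root-sum-square by more than a constant factor. For one input, affine certificates reach only the tolerance of classical tightening, and their worst-case loss has order $\sqrt n$.

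These results concern feasibility and constraint satisfaction, and make no claim about stability or closed-loop cost. It remains open whether the bound of Corollary 1 can be attained by a terminal set with a description of polynomial size.

## REFERENCES

[1] A. Parsi, M. Bartos, A. Srivastava, S. Gros, and R. S. Smith, "Once upon a time step: A closed-loop approach to robust MPC design," arXiv:2303.11021, 2023.

[2] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[3] A. Parsi, P. Anagnostaras, A. Iannelli, and R. S. Smith, "Computationally efficient robust MPC using optimized constraint tightening," arXiv:2204.02142, 2022.

[4] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," *IEEE Trans. Autom. Control*, vol. 62, 2017.

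[5] E. C. Kerrigan and J. M. Maciejowski, "Robust feasibility in model predictive control: Necessary and sufficient conditions," *Proc. IEEE Conf. Decision and Control*, 2001.

[6] L. Chisci and G. Zappa, "Robustifying a predictive controller against persistent disturbances," *Proc. European Control Conf.*, 1999.

[7] J. S. Shamma, "Optimization of the $\ell^\infty$-induced norm under full state feedback," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[8] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[9] M. A. Dahleh and J. B. Pearson, "$\ell^1$-optimal feedback controllers for MIMO discrete-time systems," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[10] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] M. E. Villanueva, M. A. Müller, and B. Houska, "Configuration-constrained tube MPC," arXiv:2208.12554, 2022.

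[12] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[13] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Struct. Algorithms*, vol. 12, 1998.

[14] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[15] A. Giannopoulos, "On some vector balancing problems," *Studia Math.*, vol. 122, 1997.

[16] J. J. Schäffer, "Norms and determinants of linear mappings," *Math. Z.*, vol. 118, 1970.

[17] E. Gluskin, M. Meyer, and A. Pajor, "Zeros of analytic functions and norms of inverse matrices," *Israel J. Math.*, vol. 87, 1994.

[18] H. Queffélec, "Sur un théorème de Gluskin–Meyer–Pajor," *C. R. Acad. Sci. Paris*, vol. 317, 1993.

[19] O. Szehr and R. Zarouf, "A constructive approach to Schäffer's conjecture," arXiv:1705.10704, 2017.

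[20] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[21] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[22] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[24] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[25] J. Fabrykowski, "A note on sums of powers of complex numbers," *Acta Math. Hungar.*, vol. 62, 1993.

[26] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.
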